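\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\td}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\iprod}[1]{\langle #1\rangle}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\renewcommand{\epsilon}{\varepsilon}

\title{Learning Deep ReLU Networks with One Convex Program}
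\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Klivans, and Meka proved that ReLU networks of any depth can be properly learned from Gaussian examples in time nearly quadratic in the dimension, times a function of the network's parameters and the accuracy. We give a short proof of their theorem, with somewhat better bounds.

Earlier proofs build the subspace on which the network depends in stages, and must control how the error of one stage affects the next. We obtain the whole subspace from a single convex program, which looks for a positive semidefinite matrix of small trace in whose seminorm the labels are Lipschitz. The program is analyzed by translating a Gaussian once and applying Jensen's inequality once. The only properties of the network used to find the subspace are Lipschitz continuity and positive homogeneity.
\end{abstract}

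\section{Introduction}

This paper concerns the following functions.

\begin{definition}[ReLU Networks]\label{def:net}
Let $\phi(t)=\max(t,0)$ act on vectors coordinatewise. A \emph{ReLU network} of depth $L+2$ on $\R^d$ is a function
\[
F(x)=\vW_{L+1}\,\phi(\vW_L\,\phi(\cdots\phi(\vW_0x)\cdots)),
\]
where $\vW_i\in\R^{k_i\times k_{i-1}}$, $k_{-1}=d$, and $k_{L+1}=1$. Its \emph{size} is $S=k_0+\cdots+k_L$. Its \emph{relevant subspace} $V$ is the row span of $\vW_0$, and we put $k=\dim V$.
\end{definition}

\paragraph{Learning ReLU Networks}
The learner sees independent examples $(x,y)$ with $x\sim\N(0,\Id)$ and $y=F(x)$. With probability $1-\delta$ it must output a ReLU network $\td F$ with $\E(y-\td F(x))^2\le\epsilon^2$. Suppose $F$ is $\Lambda$-Lipschitz and every $\vW_i$ has spectral norm at most $B$. The main theorem of Chen, Klivans, and Meka \cite{CKM}, in its formal version, says that this task can be solved with
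\begin{align}
\text{samples}\quad& d\log(1/\delta)\cdot\poly\big(e^{k^3\Lambda^2/\epsilon^2},\,2^{kS},\,(B^{L+2}/\Lambda)^k\big),\label{eq:oldN}\\
\text{time}\quad& \td O(d^2\log(1/\delta))\cdot\poly\big(e^{k^3S^2\Lambda^2/\epsilon^2},\,2^{kS^3},\,(B^{L+2}/\Lambda)^{kS^2}\big).\label{eq:oldT}
\end{align}
We give a simpler proof. Throughout we assume $\Lambda\le B^{L+2}$, since $F$ is always $B^{L+2}$-Lipschitz, and $\epsilon<\sqrt k\Lambda$, since otherwise the zero network is accurate enough.

\begin{theorem}[Main, see Theorem~\ref{thm:nets} for the formal statement]\label{thm:informal}
Let $\Gamma=2S\sqrt kB^{L+2}/\epsilon$. The task above can be solved, with an output of size $S$ and depth $L+2$, using $d\log(1/\delta)\cdot\poly(e^{k^2\Lambda^2/\epsilon^2},\Gamma)$ samples and time $\td O(d^2\log(1/\delta))\cdot\poly(e^{k^2\Lambda^2/\epsilon^2},\Gamma^{S^2})$.
\end{theorem}

Since $\Gamma\le 2^S\cdot(B^{L+2}/\Lambda)\cdot e^{k\Lambda^2/\epsilon^2}$, this implies \eqref{eq:oldN} and \eqref{eq:oldT}. It also replaces $k^3$ by $k^2$ in the exponent and makes the sample complexity polynomial in $S$. The companion theorem of \cite{CKM} on piecewise-linear functions follows as well, with no dependence on the number of pieces (Theorem~\ref{thm:piecewise}).

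\subsection{Prior Work on Provably Learning Deep Networks}

\paragraph{Filtered PCA}
Building on \cite{CM}, the algorithm of \cite{CKM} finds one direction of $V$ per round. Given the span $W$ of the directions found so far, it guesses the restriction of $F$ to $W$, keeps the examples on which the guess is far off, and runs PCA on them. The analysis needs anti-concentration for piecewise-linear functions, a stability theorem for their thresholds (proved through lattice polynomials), and eigenvector perturbation bounds compounded over $k$ rounds.

We keep two ideas from that paper. One is the plan of finding a subspace and then searching a grid of networks on it. The other is that homogeneity magnifies a small discrepancy into a large one at a radius that a Gaussian still reaches with dimension-free probability.

\paragraph{Conditional Moments}
The closest later work is by Diakonikolas, Iakovidis, Kane, and Ren \cite{DIKR}, who showed that Lipschitz continuity and positive homogeneity suffice for learning. They also enlarge $W$ in rounds, but replace the guessing by conditioning on the cells of a fine partition of $W\times\R$. Their learner uses $d^2\,2^{\poly(k\Lambda/\epsilon)}$ samples and outputs a piecewise-constant function, so it does not give \eqref{eq:oldN}, \eqref{eq:oldT}, or properness. Damian, Lee, and Bruna \cite{DLB} recover $V$ in stages from $O(d)$ samples, even for networks with biases, with a constant that depends on the target function.

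\paragraph{Depth Two}
Polynomial-time learners are now known for one hidden layer with positive output weights \cite{DDWZ,Zhe}, or with a bounded number of negative ones \cite{LY}. These results do not cover deeper networks.

\subsection{Other Related Work}

\paragraph{Contour Regression}
Li, Zha, and Chiaromonte \cite{LZC} estimate a relevant subspace by PCA on the differences $x-x'$ of examples with nearby labels. We also work with differences, and the conditional expectation in Lemma~\ref{lem:jensen} appears in their analysis.

\paragraph{Metric Learning}
Fitting a positive semidefinite matrix to constraints on pairs is the subject of Mahalanobis metric learning \cite{XNJR}. We solve our program by Hazan's form of the Frank--Wolfe method \cite{Haz,Jag}, which Ying and Li \cite{YL} applied in that area. Our contribution is the choice of program, and the proof that its near-minimizers reveal all of $V$ that matters for prediction.

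\section{Proof Overview}

Take $\Lambda=1$, and write $\Pi_W$ for the orthogonal projector onto a subspace $W$. It is enough to find a $k$-dimensional $W$ with $F(x)\approx F(\Pi_Wx)$, because networks on $W$ can be searched exhaustively.

\paragraph{A Convex Relaxation}
The matrix $P=\Pi_V$ satisfies
\begin{equation}\label{eq:ideal}
P\succeq0,\qquad \tr P\le k,\qquad (F(x)-F(x'))^2\le(x-x')^\top P(x-x')\quad\text{for all }x,x'.
\end{equation}
These constraints are convex in $P$, and each pair of examples gives us one of them. Conversely, if $P$ satisfies \eqref{eq:ideal}, then $F$ is constant along the kernel of $P$. We therefore minimize the average violation on a random pair, plus a small multiple of $\tr P$.

\paragraph{From Random Pairs to All Pairs}
Suppose the Lipschitz condition in \eqref{eq:ideal} fails noticeably at a single pair. By homogeneity we can scale the pair up until it fails by $10\sqrt k$. Gaussian noise changes the two sides by only $O(\sqrt k)$, whatever $d$ is, because $\Pi_V$ and $P$ have trace at most $k$. So the condition fails on a translate of a set of Gaussian measure $1/2$, and the average violation cannot be tiny (Lemma~\ref{lem:lipschitz}).

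\paragraph{From the Matrix to a Subspace}
The part of $P$ outside $V$ only adds noise to the constraints. By Jensen's inequality, deleting it does not increase a suitably centered loss, and it saves trace. Hence a near-minimizer has almost all of its trace in $k$ dimensions (Lemma~\ref{lem:jensen}), and we take $W$ to be the span of its top $k$ eigenvectors.

\section{Technical Preliminaries}

For vectors, $\norm\cdot$ is the Euclidean norm. For functions on $\R^d$, it is the $L_2$ norm under $\N(0,\Id)$. For matrices, $\iprod{A,A'}=\tr(A^\top A')$, and $\norm\cdot_\op$ and $\norm\cdot_F$ are the spectral and Frobenius norms. A matrix $P\succeq0$ defines the seminorm $\norm v_P=(v^\top Pv)^{1/2}$. As in \cite{CKM}, the learner knows the parameters $k,S,L,B,\Lambda$, and time is counted in real arithmetic operations. We take $\delta\le1/2$.

We use three standard facts. The first is Bernstein's inequality, applied to a variable of sub-exponential norm $O(K\dim U)$.

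\begin{fact}[{\cite[Proposition 5.16]{Ver}}]\label{fact:bernstein}
Suppose $|q(x)|\le K\norm{\Pi_Ux}^2$ for all $x$, where $U$ is a subspace. The average of $q$ over $O((1+K\dim U/t)^2\log(1/\delta))$ independent standard Gaussian points is within $t$ of $\E q$ with probability at least $1-\delta$.
\end{fact}

The second is covariance estimation for the sub-Gaussian vector $\sqrt\psi\,z$, together with Hoeffding's inequality for $\psi$.

\begin{fact}[{\cite[Remark 5.40]{Ver}}]\label{fact:cov}
Let $z\sim\N(0,\Id)$ and $\psi\in[0,1]$ have any joint law, and let $\alpha\in(0,1)$. The average of $O((d+\log(1/\delta))/\alpha^2)$ independent copies of $\psi\cdot(zz^\top-\Id)$ is within $\alpha$ of its mean in spectral norm with probability at least $1-\delta$.
\end{fact}

The third is the power method with a random start, applied to $A+3\,\Id$. It needs no spectral gap.

\begin{fact}[\cite{KW}]\label{fact:power}
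Let $A\in\R^{d\times d}$ be symmetric with $\norm A_\op\le2$, and let $\alpha\in(0,1)$. Using $O(\alpha^{-1}\log\frac{d}{\alpha\delta})$ matrix-vector products, one can find a unit vector $w$ such that $w^\top Aw\ge\lambda_{\max}(A)-\alpha$ with probability at least $1-\delta$.
\end{fact}

\section{Learning the Metric}

Most of the argument uses only the following assumption.

\begin{assumption}\label{as:hom}
$F:\R^d\to\R$ is $\Lambda$-Lipschitz, $F(tx)=tF(x)$ for all $t\ge0$, and $F=F\circ\Pi_V$ for a subspace $V$ of dimension $k\ge1$.
\end{assumption}

\begin{theorem}\label{thm:subspace}
Under Assumption~\ref{as:hom}, one can find a $k$-dimensional subspace $W$ such that $\norm{F-F\circ\Pi_W}\le\epsilon$ with probability at least $1-\delta$, using $(d+\log(1/\delta))\,e^{O(k^2\Lambda^2/\epsilon^2)}$ samples and time $d^2\log(d/\delta)\,e^{O(k^2\Lambda^2/\epsilon^2)}$.
\end{theorem}

\begin{theorem}\label{thm:nets}
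Let $F$ be a $\Lambda$-Lipschitz network as in Definition~\ref{def:net} with all $\norm{\vW_i}_\op\le B$, and let $\Gamma=2S\sqrt kB^{L+2}/\epsilon$. One can find a ReLU network $\td F$ of size $S$ and depth $L+2$ such that $\norm{F-\td F}\le\epsilon$ with probability at least $1-\delta$. The cost is that of Theorem~\ref{thm:subspace}, plus $\Gamma^{O(1)}\log(1/\delta)$ samples and time $d\log(1/\delta)\,\Gamma^{O(S^2)}$.
\end{theorem}

Dividing the labels and $\epsilon$ by $\Lambda$, we assume in all proofs that $F$ is $1$-Lipschitz and $\epsilon<\sqrt k$. Section~\ref{sec:program} defines the program, Section~\ref{sec:structure} describes its near-minimizers, and Section~\ref{sec:fw} computes one. Section~\ref{sec:together} deduces both theorems.

\subsection{The Convex Program}\label{sec:program}

From two independent examples $(x,y)$ and $(x',y')$, form
\[
z=\frac{x-x'}{\sqrt2}\sim\N(0,\Id),\qquad s=\frac{y-y'}{\sqrt2},\qquad H=zz^\top-\Id.
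\]
Assumption~\ref{as:hom} gives $s^2\le z^\top\Pi_Vz$. Let $\K=\{P\succeq0:\tr P\le k\}$, and define the \emph{violation}
\[
r_P=s^2-k-\iprod{P,H}=s^2-z^\top Pz-(k-\tr P).
\]
Let $h$ be the smoothed hinge with $h(0)=0$ and $h'(t)=\min(\max(t,0),1)$. It is convex, its derivative is $1$-Lipschitz, $0\le h(t)\le\max(t,0)$, and $h(t)\ge1/2$ for $t\ge1$. For a small $\gamma>0$, the program is
\begin{equation}\label{eq:program}
\text{minimize}\quad\Phi(P)=\ell(P)+\gamma\tr P\quad\text{over }P\in\K,\qquad\text{where }\ell(P)=\E h(r_P).
\end{equation}
Since $r_{\Pi_V}\le0$, we have $\Phi(\Pi_V)=\gamma k$.

\subsection{Structure of Near-Minimizers}\label{sec:structure}

We first show that a small loss forces the Lipschitz condition to hold approximately at every pair.

\begin{lemma}\label{lem:lipschitz}
Let $R>0$ and $P\in\K$, and suppose $\ell(P)<\frac14e^{-R^2/2}$. Then for all $u,u'\in\R^d$,
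\[
|F(u)-F(u')|\le\norm{u-u'}_P+\frac{10\sqrt k}{R}\sqrt{\norm u^2+\norm{u'}^2}.
\]
\end{lemma}

\begin{proof}
The function $D(u,u')=|F(u)-F(u')|-\norm{u-u'}_P$ is positively homogeneous on $\R^{2d}$. So if the claim fails, there is $a\in\R^{2d}$ with $\norm a=R$ and $D(a)>10\sqrt k$. Let
\[
C=\big\{(v,v')\in\R^{2d}:\ \norm{\Pi_Vv}+\norm{\Pi_Vv'}+\norm v_P+\norm{v'}_P\le8\sqrt k\big\}.
\]
By the triangle inequality, $D>2\sqrt k$ on $a+C$. Thus $(x,x')\in a+C$ implies $(y-y')^2\ge\norm{x-x'}_P^2+4k$. This says $s^2\ge z^\top Pz+2k$, so $r_P\ge k$ and $h(r_P)\ge1/2$.

Let $g$ be a standard Gaussian in $\R^{2d}$. At $(v,v')=g$, each of the four terms defining $C$ has second moment at most $k$, so $\Pr[g\in C]\ge1/2$ by Markov's inequality. Translating the Gaussian density and using $C=-C$ gives the classical bound
\[
\Pr[g\in a+C]=e^{-R^2/2}\,\E\big[\mathbf 1_C(g)\,e^{-\iprod{a,g}}\big]=e^{-R^2/2}\,\E\big[\mathbf 1_C(g)\cosh\iprod{a,g}\big]\ge\tfrac12e^{-R^2/2}.
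\]
Hence $\ell(P)\ge\frac14e^{-R^2/2}$, a contradiction.
\end{proof}

Next, a near-minimizer has little trace outside $V$.

\begin{lemma}\label{lem:jensen}
If $P\in\K$ and $\Phi(P)\le\min_\K\Phi+\gamma^2$, then $\iprod{P,\Pi_{V^\perp}}\le\gamma$.
\end{lemma}

\begin{proof}
Let $P'=\Pi_VP\Pi_V\in\K$. Condition on $\Pi_Vx$ and $\Pi_Vx'$. This fixes $s$ and $\Pi_Vz$, while $\Pi_{V^\perp}z$ remains a standard Gaussian on $V^\perp$. So the conditional mean of $H$ is $\Pi_VH\Pi_V$, and that of $r_P$ is $r_{P'}$. Jensen's inequality gives $\ell(P')\le\ell(P)$. Therefore
\[
\gamma\iprod{P,\Pi_{V^\perp}}=\gamma(\tr P-\tr P')\le\Phi(P)-\Phi(P')\le\gamma^2.\qedhere
\]
\end{proof}

\subsection{Solving the Program}\label{sec:fw}

The gradient of $\Phi$ at $P$ is $\gamma\,\Id-M_P$, where $M_P=\E[h'(r_P)H]$. We run the Frank--Wolfe method, estimating $M_P$ from fresh examples at each step.

\begin{center}
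\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1:} \textsc{LearnMetric}$(\epsilon,\delta)$
\begin{enumerate}
\item Set $R=20k/\epsilon$, \ $\gamma=e^{-R^2}$, \ $\alpha=\gamma^2/(8k^2)$, \ $T=\lceil\alpha^{-2}\rceil$, and $P=0$.
\item Repeat $T$ times:
\begin{enumerate}
\item Let $\wh M$ be the average of $h'(r_P)H$ over $n=\Theta((d+\log(T/\delta))/\alpha^2)$ fresh pairs.
\item By the power method, find a unit vector $w$ with $w^\top\wh Mw\ge\lambda_{\max}(\wh M)-\alpha$.
\item Let $Z=kww^\top$ if $w^\top\wh Mw>\gamma$, and $Z=0$ otherwise. Set $P\gets(1-\alpha)P+\alpha Z$.
\end{enumerate}
\item Return the span $W$ of the top $k$ eigenvectors of $P$.
\end{enumerate}
\end{minipage}}
\end{center}

The subspace in Step 3 minimizes $\iprod{P,\Pi_{W^\perp}}$ over all $k$-dimensional $W$. We only need this minimum to be attained within $\gamma$, so approximate eigenvectors suffice. The next proof is the usual Frank--Wolfe analysis \cite{Haz,Jag}.

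\begin{lemma}\label{lem:fw}
With probability at least $1-\delta$, the final $P$ lies in $\K$ and satisfies $\Phi(P)\le\min_\K\Phi+\gamma^2$.
\end{lemma}

\begin{proof}
All iterates lie in $\K$ by convexity. Since $0\le h'\le1$, we have $\norm{M_P}_\op\le1$. By Facts~\ref{fact:cov} and~\ref{fact:power}, each used with failure probability $\delta/(2T)$, we may assume that in every iteration $\norm{\wh M-M_P}_\op\le\alpha$ and Step 2(b) succeeds.

Fix an iteration and let $G=\gamma\,\Id-M_P$. We have $0\le h(r+t)-h(r)-h'(r)t\le t^2/2$ for all $r,t$, and $\E\iprod{A,H}^2=2\norm A_F^2$ for symmetric $A$. Hence
\begin{equation}\label{eq:smooth}
0\le\Phi(P+A)-\Phi(P)-\iprod{G,A}\le\norm A_F^2.
\end{equation}
Let $P^*$ minimize $\Phi$ on $\K$, and let $\Delta=\Phi(P)-\Phi(P^*)$ be the current gap. The minimum of $\iprod{\gamma\,\Id-\wh M,\cdot}$ on $\K$ is $k\min(0,\gamma-\lambda_{\max}(\wh M))$, and $Z$ attains it within $k\alpha$. Replacing $\wh M$ by $M_P$ changes this linear function by at most $k\alpha$ on $\K$. With the lower bound in \eqref{eq:smooth}, this gives
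\[
\iprod{G,Z-P}\le\iprod{G,P^*-P}+3k\alpha\le-\Delta+3k\alpha.
\]
Now use the upper bound in \eqref{eq:smooth} with $A=\alpha(Z-P)$, noting that $\norm{Z-P}_F\le2k$. It shows that the next gap is at most $(1-\alpha)\Delta+7k^2\alpha^2$. The initial gap is at most $\Phi(0)\le\E s^2\le k$. So the final gap is at most $ke^{-\alpha T}+7k^2\alpha\le8k^2\alpha=\gamma^2$.
\end{proof}

\subsection{Putting Everything Together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:subspace}]
Run \textsc{LearnMetric} and suppose the conclusion of Lemma~\ref{lem:fw} holds. Since $R^2\ge400k$,
\[
\ell(P)\le\Phi(\Pi_V)+\gamma^2\le2k\gamma<\tfrac14e^{-R^2/2},
\]
so Lemma~\ref{lem:lipschitz} applies. By the choice of $W$ and Lemma~\ref{lem:jensen}, $\iprod{P,\Pi_{W^\perp}}\le\iprod{P,\Pi_{V^\perp}}+\gamma\le2\gamma$.

For $x\sim\N(0,\Id)$, take $u=\Pi_{V+W}x$ and $u'=\Pi_Wx$. Then $F(u)=F(x)$ and $\E[\norm u^2+\norm{u'}^2]\le3k$. Moreover $u-u'$ is the projection of $x$ onto a subspace of $W^\perp$, so $\E\norm{u-u'}_P^2\le\iprod{P,\Pi_{W^\perp}}\le2\gamma\le2/R^2$. Taking $L_2$ norms in Lemma~\ref{lem:lipschitz},
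\[
\norm{F-F\circ\Pi_W}\le\frac{\sqrt2+10\sqrt3\,k}{R}\le\epsilon.
\]

It remains to count the cost, where $1/\alpha=e^{O(k^2/\epsilon^2)}$. The algorithm draws $2nT$ samples. We store $P$ as a sum of at most $T$ rank-one matrices, so the $n$ weights $h'(r_P)$ of an iteration take time $O(ndT)$. If $\log(1/\delta)\le d$, we multiply vectors by $\wh M$ directly from the samples, in time $O(nd)$ each. Otherwise we first form $\wh M$ in time $O(nd^2)$, after which each product costs $O(d^2)$. In both cases an iteration takes time $d^2\log(d/\delta)\poly(1/\alpha)$. Step 3 is an eigenvalue computation in the span of the stored vectors, and takes time $d\poly(1/\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nets}]
The network satisfies Assumption~\ref{as:hom}. Obtain $W$ from Theorem~\ref{thm:subspace}, and let the columns of $Q\in\R^{d\times k}$ be an orthonormal basis of $W$. Let $\kappa=B^{L+2}/\Lambda\ge1$. After our normalization, $\Gamma=2S\sqrt k\kappa/\epsilon\ge 2S$ and
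\begin{equation}\label{eq:form}
F(\Pi_Wx)=\kappa\,A_{L+1}\,\phi(A_L\,\phi(\cdots\phi(A_0Q^\top x)\cdots)),
\end{equation}
where $A_0=\vW_0Q/B$ and $A_i=\vW_i/B$ for $i\ge1$. These matrices have spectral norm at most $1$. Since $k\le S$, each has at most $S$ rows and columns, and together they have at most $3S^2$ entries.

Put $\theta=\epsilon/(3\kappa(L+2)\sqrt k)\le1/(L+2)$. Let $\calL$ be the list of all size-$S$ networks of the form \eqref{eq:form} whose matrices have entries in $(\theta/S)\mathbb Z\cap[-1,1]$ and spectral norm at most $1+\theta$. There are at most $2^S$ choices of widths and $L<S$, so $\calL$ has size $\Gamma^{O(S^2)}$ and can be listed in that time. Its members are $3\kappa$-Lipschitz, because $(1+\theta)^{L+2}\le3$.

Round the entries of $A_0,\dots,A_{L+1}$ toward zero onto the grid, one matrix at a time. Each matrix moves by at most $\theta$ in Frobenius norm, which changes the output at $x$ by at most $3\kappa\theta\norm{\Pi_Wx}$. The result is a member of $\calL$ within $3\kappa\theta(L+2)\sqrt k=\epsilon$ of $F\circ\Pi_W$ in $L_2$, and so within $2\epsilon$ of $F$.

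Every $f\in\calL$ satisfies $(F(x)-f(x))^2\le16\kappa^2\norm{\Pi_{V+W}x}^2$. By Fact~\ref{fact:bernstein} and a union bound, $\Gamma^{O(1)}\log(1/\delta)$ fresh samples estimate all the errors $\norm{F-f}^2$ within $\epsilon^2$, with probability at least $1-\delta$. This takes time $d\log(1/\delta)\,\Gamma^{O(S^2)}$. The member $\td F$ with the smallest estimate has $\norm{F-\td F}^2\le6\epsilon^2$. Running the whole procedure with $\epsilon/3$ and $\delta/2$ proves the theorem.
\end{proof}

\begin{remark}[Comparison to \cite{CKM,DIKR}]
The matrix $M_P$ is a filtered second moment, as in those works. There, the next filter is built on the subspace found so far, by enumerating networks on it or partitioning it into cells, and one must show that it exposes a further relevant direction. Here the filter $h'(r_P)$ is explicit, and we never ask whether an individual vector $w$ is close to $V$. Sampling errors enter only as an additive term in the value of \eqref{eq:program}. This is why the proof needs no stability theorem for filters and no perturbation bound for subspaces.
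\end{remark}

\appendix

\section{General Piecewise-Linear Functions}

This appendix is not needed for the main theorem. Chen, Klivans, and Meka also learn Lipschitz functions of a $k$-dimensional projection that are linear on each of finitely many polyhedral cones. Such functions satisfy Assumption~\ref{as:hom}. Since $k^k\le e^{k^3\Lambda^2/\epsilon^2}$, the following statement contains their result.

\begin{theorem}\label{thm:piecewise}
Under Assumption~\ref{as:hom}, one can find a continuous piecewise-linear function $\td F$ of a $k$-dimensional projection such that $\norm{F-\td F}\le\epsilon$ with probability at least $1-\delta$. The sample and time bounds are those of Theorem~\ref{thm:subspace} multiplied by $k^{O(k)}$.
\end{theorem}

\begin{proof}
Take $W$ and $Q$ as in the proof of Theorem~\ref{thm:nets}, and let $f(u)=F(Qu)$ for $u\in\R^k$. Using the standard triangulation of a cubical grid, cut the boundary of $[-1,1]^k$ into $J=(2k/\epsilon)^{O(k)}$ simplices of diameter at most $\epsilon/\sqrt k$. For each vertex $v$, let $b_v$ be the function that is linear on the cone over each simplex, equals $1$ at $v$, and vanishes at the other vertices. Then $0\le b_v(u)\le\norm u$.

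For $u$ on the boundary, $\sum_vf(v)b_v(u)$ is an average of values of $f$ at points within $\epsilon/\sqrt k$ of $u$. By homogeneity it differs from $f(u)$ by at most $\epsilon\norm u/\sqrt k$ for every $u\in\R^k$. Also $|f(v)|\le\sqrt k$. So the convex quadratic
\[
c\ \mapsto\ \E\Big(y-\sum_vc_v\,b_v(Q^\top x)\Big)^2
\]
has minimum at most $4\epsilon^2$ on the box $\norm c_\infty\le\sqrt k$.

Each coefficient of this quadratic is the mean of a function bounded by $2\norm{\Pi_{V+W}x}^2$ in absolute value. By Fact~\ref{fact:bernstein}, with probability at least $1-\delta$, its empirical version on $\poly(J,k/\epsilon)\log(1/\delta)$ samples is within $\epsilon^2$ of it on the whole box. Minimize the empirical version over the box to accuracy $\epsilon^2$, which takes time $\poly(J,k/\epsilon)$. The resulting function has squared error at most $7\epsilon^2$. Finally, replace $(\epsilon,\delta)$ by $(\epsilon/3,\delta/2)$, and note that $J\le k^{O(k)}e^{O(k^2/\epsilon^2)}$.
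\end{proof}

\end{document}
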